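# Offline–Online Reinforcement Learning for Linear Mixture MDPs under Partial Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Sinclair (2026) bound the regret of offline–online learning in linear mixture Markov decision processes (MDPs) when the offline data cover every feature direction. They leave open the case in which the data cover only the optimal policy of the online environment. We determine the minimax regret in that case, up to horizon and logarithmic factors. The result holds for every offline sample size, every environment shift and every coverage coefficient $C\ge2$, once the number $K$ of online episodes is polynomially large in the dimension $d$. As the shift $\delta$ of the transition kernel grows, the regret passes through five regimes: $\delta K$, $C^{1/4}\delta^{1/2}K^{3/4}$, $\sqrt{dK}$, $d\sqrt{\delta K}$ and $d\sqrt K$. The algorithm needs no model of the behavior policy.

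## 1. Introduction

Logs of past decisions rarely come from a policy that tries everything. A retailer's records, for example, contain the few order quantities that its planners found reasonable. If those quantities include the right ones for a new product, the records should help even when the demand distribution has changed.

Zhang and Sinclair (2026) study this kind of transfer in $d$-dimensional linear mixture MDPs, with $M$ offline trajectories, $K$ online episodes and a parameter shift of at most $\Delta$. They measure coverage by the smallest eigenvalue of an offline design matrix. Write $\delta=\sqrt d\,\Delta$. For a fixed horizon and constant eigenvalue coverage, their lower bound has order
$$\min\{d\sqrt K,\ dK/\sqrt M+\delta K\}.$$
In the worst case, such data are therefore useless once $M\le K$ or $\delta\ge d/\sqrt K$.

Offline reinforcement learning (RL) usually assumes *partial* coverage instead: the behavior policy visits whatever an optimal policy visits, up to a factor $C$. Appendix B.3.2 of their paper gives an example in which covering the offline-optimal policy does not help. It leaves coverage of the online-optimal policy as an open problem. This condition is harder to analyze because both the logged transitions and the logged actions carry information, and the two lose their value at different shifts. We address the following question:

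> *How small can the regret be when shifted offline data cover only the optimal policy of the online environment?*

### 1.1. Our Contributions

**Minimax Regret under Partial Coverage.** Define
$$d_1=d+d^2\Big(\frac CM+\delta\Big),\qquad d_2=\frac{dCK}{M}+\delta\sqrt{CK},\qquad d_3=\frac{dCK}{M}+\delta^2K,$$
$$d_*=\min\{d^2,\,d_1,\,d_2,\,d_3\}.\tag{1}$$
For horizon $H$, $C\ge2$ and $K\ge d^8$, every algorithm has worst-case regret $\Omega(H\sqrt{d_*K})$ (Theorem 2), and ours has regret $\tilde O(H^{7/2}\sqrt{d_*K})$ (Theorem 1). Up to logarithms, the bounds match in $d$, $K$, $M$, $\Delta$ and $C$ simultaneously.

**Characterization of Offline Data Informativeness.** For constant $C$, the offline data save a factor $\sqrt d$ whenever $M\ge d$ and $\delta\le1/d$. Neither threshold depends on $K$. Lowering the exponent of $K$ requires more, and Corollary 1 gives necessary and sufficient conditions for it.

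**Learning an Envelope without a Policy Class.** With arbitrarily many states, the behavior policy cannot be estimated. We show that one can still learn a single distribution that approximately dominates the occupancy measure of a near-optimal policy (Lemma 1). This distribution guides the online experiments.

**Paper Organization.** Section 2 sets up the model and Section 3 describes the algorithm. Sections 4 and 5 state the upper and lower bounds, and Section 6 lists what remains open. The proofs are in the appendices.

### 1.2. Related Literature

**Online RL.** Without offline data, the minimax regret for linear mixture MDPs is $\tilde\Theta(dH\sqrt K)$ (Zhou and Gu 2022). Linear contextual bandits with few actions admit regret $\tilde O(\sqrt{dK})$ (Chu et al. 2011). For $A$ actions and unbounded dimension, Abe and Long (1999) prove a lower bound of order $A^{1/4}K^{3/4}$ and an upper bound of order $A^{1/2}K^{3/4}$. One of our hard families adapts theirs, and our upper bound attains the fourth root.

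Our online phase builds on value-targeted regression (Ayoub et al. 2020), likelihood elimination (Liu et al. 2023), phased elimination with optimal designs (Lattimore and Szepesvári 2020), and coverability (Xie et al. 2023). The logarithmic design objective follows Li et al. (2024).

**Offline RL.** Pessimism exploits partial coverage when there is no shift (Rashidinejad et al. 2021, Uehara and Sun 2022). The upper bound for $d_3$ is the guarantee of Uehara and Sun plus the cost of the shift, and is not new. Joshi et al. (2025) learn from demonstrations without a policy class by reweighting reward hypotheses. Our envelope combines that idea with the optimality condition for log-optimal portfolios (Cover and Thomas 2006).

**Offline–Online RL.** Cheung and Lyu (2024) treat shifted data in multi-armed bandits. Vijayan et al. (2026) and Chandak et al. (2026) treat unshifted data in linear bandits. Tiapkin et al. (2024) accelerate online learning with unshifted demonstrations of a near-optimal expert, whose policy must lie in a known class.

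The closest results under partial coverage are tabular. Xie et al. (2021) show that, without shift, one essentially cannot beat the better of a purely offline and a purely online method. Wu et al. (2026) study policy identification under shift and a similar coverage condition. Their bounds are the minimum of an online term and a term linear in the shift. The three middle regimes found here lie below both terms of this form.

## 2. Preliminary

**Technical Notation.** For a measure $\nu$ and a function $g$ on a finite set, let $\nu[g]=\sum_z\nu(z)g(z)$. The Hellinger distance is $\mathrm{Hel}(p,q)=\|\sqrt p-\sqrt q\|_2$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

**Offline–Online MDP.** We use the model of Zhang and Sinclair (2026). The spaces $\mathcal S$ and $\mathcal A$ are finite but arbitrarily large. The horizon $H$, the common initial state $s_1$ and the online reward $r:\mathcal S\times\mathcal A\to[0,1]$ are known. So is a feature map $\phi$ with values in $\mathbb R^d$ such that $\sum_{s'}|\phi_j(s'\mid s,a)|\le1$ for all $j,s,a$.

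Put $P_\theta=\langle\theta,\phi\rangle$. Let $\Theta$ be the set of $\theta$ with $\|\theta\|_2\le B$ for which $P_\theta$ is a transition kernel, where $B\ge1$ is known. The offline and online environments have unknown parameters $\theta^{\rm off},\theta^*\in\Theta$.

**Assumption 1.** $\|\theta^*-\theta^{\rm off}\|_2\le\Delta$ for a known $\Delta$.

The two kernels then differ by at most $\delta=\sqrt d\,\Delta$ in $\ell_1$ at every state–action pair.

For a policy $\pi$, let $\mathbb P^\pi_\theta$ be the law of the trajectory $(s_1,a_1,\dots,s_{H+1})$ under $P_\theta$, and let $V^\pi_\theta$ be its value. Put $V^*_\theta=\max_\pi V^\pi_\theta$. On $\mathcal Z=[H]\times\mathcal S\times\mathcal A$, define the occupancy distribution
$$\nu^\pi_\theta(h,s,a)=\tfrac1H\,\mathbb P^\pi_\theta(s_h=s,\ a_h=a).$$
For $z=(h,s,a)$, write $\mathrm{hel}_{\theta,\theta'}(z)=\mathrm{Hel}(P_\theta(\cdot\mid s,a),P_{\theta'}(\cdot\mid s,a))$.

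**Offline Data and Behavior Policy.** The learner receives $M\ge2$ independent trajectories of an unknown policy $\pi^{\rm off}$ in the offline environment. This policy may be randomized and need not be Markov. Let $\mu=\nu^{\pi^{\rm off}}_{\theta^{\rm off}}$. The next assumption is the quantitative form of the condition that Zhang and Sinclair propose.

**Assumption 2.** For a known $C\ge2$, some optimal Markov policy $\pi^*$ of the online environment satisfies $\nu^{\pi^*}_{\theta^{\rm off}}\le C\mu$ pointwise.

Assumption 2 neither implies nor follows from eigenvalue coverage. It allows unobserved feature directions, but it requires the optimal actions themselves to be played.

**Online Interaction and Regret.** The learner plays Markov policies $\pi_1,\dots,\pi_K$ in the online environment, and
$$\mathsf{Regret}(K)=\sum_{k=1}^K\mathbb E\big[V^*_{\theta^*}-V^{\pi_k}_{\theta^*}\big].$$
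Randomized policies are allowed, since their actions can be drawn before the episode starts.

## 3. Algorithm Design

The algorithm lets each candidate model nominate one policy, and then eliminates candidates in phases. It keeps one *sample* $(z,s')$ from each offline or online trajectory, namely the transition at a uniformly random stage. It runs in one of three modes:

- **Mode 3** if $d_*=d_3$;
- **Mode 2** if $d_*<d_3$ and $d_2<d$;
- **Mode 1** otherwise.

Let $\iota=\log(BCdHKM)$ and $\zeta=(HKM)^{-2}$. Let $\mathcal N\subset\Theta$ be a smallest Euclidean net of radius $\zeta/(H^2\sqrt d)$, and set
$$D=\log\frac{2\cdot5^d|\mathcal N|}{\zeta},\qquad \Delta'=\Delta+\frac{2\zeta}{\sqrt d},\qquad L=D\min\Big\{1,\ H\delta+\frac{7C\log(e/\zeta)}M\Big\}.$$
A volume bound gives $D\lesssim d\iota$. Below, $c_1$ and $c_2$ are sufficiently large absolute constants, chosen in that order.

**Likelihood Elimination.** Start from a set $\mathcal N_1\subset\mathcal N$. Let $\mathcal L_i(\theta)=\prod_{k\le i}P_\theta(s'_k\mid z_k)$ be the likelihood of the first $i$ samples, and put
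$$\mathcal N_{i+1}=\Big\{\theta\in\mathcal N_i:\ \mathcal L_i(\theta)\ge e^{-D}\max_{\theta'\in\mathcal N_i}\mathcal L_i(\theta')\Big\}.\tag{2}$$
Starting from $\mathcal N$, the first $M'=\lfloor M/2\rfloor$ offline samples produce a set $\mathcal N^{\rm off}$. In Mode 3, the algorithm plays a maximizer of $\min_{\theta\in\mathcal N^{\rm off}}V^\pi_\theta$ in every episode. The rest of this section concerns Modes 1 and 2.

**Learning the Envelope.** Let $\mathcal U$ be the set of distributions $u$ on $\mathcal Z$ such that
$$u[\mathrm{hel}^2_{\theta,\theta'}]\le36D/M\quad\text{for all }\theta,\theta'\in\mathcal N^{\rm off}.$$
Let $\mathcal O_\theta=\{\nu^\pi_\theta:V^\pi_\theta\ge V^*_\theta-\zeta\}$. Both sets are polytopes. For $b:\mathcal Z\to[0,D]$, define
$$G_\theta(u,b)=\min_{\nu\in\mathcal O_\theta}\nu[b]-4C\,u[e^b-1],\qquad \ell_\theta(u)=\max_bG_\theta(u,b).$$
The convex function $\ell_\theta$ takes values in $[0,D]$. It measures how far $4Cu$ is from dominating some near-optimal occupancy of model $\theta$.

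Start with weights $w_1\equiv1$ on $\mathcal N$, and take $M'$ fresh offline samples. In round $m$, let $(u_m,(b_{m,\theta})_\theta)$ be a saddle point of $\sum_\theta w_m(\theta)G_\theta(u,b_\theta)$, where $u\in\mathcal U$ minimizes. One exists because the function is continuous, linear in $u$ and concave in $(b_\theta)$. Then observe $z_m$ and set
$$w_{m+1}(\theta)=w_m(\theta)\big(e^{b_{m,\theta}(z_m)}-u_m[e^{b_{m,\theta}}-1]\big).$$
The *envelope* is $u=\frac1{M'}\sum_mu_m$, and the initial candidates are
$$\mathcal C_1=\{\theta\in\mathcal N:\ \ell_\theta(u)\le L,\ \ \mathrm{dist}_2(\theta,\mathcal N^{\rm off})\le\Delta'\}.$$
By the minimax theorem, each $\theta\in\mathcal C_1$ has a Markov policy $\pi_\theta$, $\zeta$-optimal for $\theta$, whose occupancy $\nu_\theta:=\nu^{\pi_\theta}_\theta$ satisfies
$$\nu_\theta[b]\le L+4C\,u[e^b-1]\quad\text{for all }b:\mathcal Z\to[0,D].\tag{3}$$

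**Online Phases.** Phase $j=1,2,\dots$ starts with the candidates $\mathcal C_j$ and uses
$$n=2^{j-1},\qquad \eta=\frac{c_1Hd\iota}{\sqrt n},\qquad \epsilon_n=c_2\Big(H^{3/2}\iota^2\sqrt{d_*/n}+\sqrt d\,\eta^{3/2}\Big).$$

1. *Coarse step.* Run (2) from $\mathcal N_1=\mathcal C_j$ for $n$ episodes. In episode $i$, play $\pi_\theta$ for a triple $\theta,\theta',\theta''\in\mathcal N_i$ that maximizes $\mathrm{Hel}(\mathbb P^{\pi_\theta}_{\theta'},\mathbb P^{\pi_\theta}_{\theta''})$. Let $\mathcal C'=\mathcal N_{n+1}$. If $\eta>1/d$, set $\mathcal C_{j+1}=\mathcal C'$ and end the phase.

2. *Features.* Fix any $\bar\theta\in\mathcal C'$, with optimal value functions $\bar V_h,\bar Q_h$. For $z=(h,s,a)$, put
$$x(z)=\frac1H\sum_{s'}\phi(s'\mid s,a)\bar V_{h+1}(s'),\qquad g(z)=\frac{\bar V_h(s)-\bar Q_h(s,a)}H.$$
Then $\|x(z)\|_2^2\le d$ and $0\le g\le1$.

3. *Design.* Choose a mixture $p=\sum_{\theta\in\mathcal C'}\xi(\theta)\nu_\theta$, weights $\kappa:\mathcal Z\to[0,1]$ and $\lambda>0$ as specified below. Write
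$$\Sigma=\lambda I+p[\kappa xx^\top],\qquad \sigma(z)=\|x(z)\|_{\Sigma^{-1}},\qquad\mathcal G=\{z:\sigma(z)^2\le1/\eta\}.$$

4. *Fine step.* For $n$ episodes, play $\pi_\theta$ with an independent draw $\theta\sim\xi$. From the samples, form $y_i=\bar V_{h_i+1}(s'_i)/H-\langle\bar\theta,x(z_i)\rangle\in[-1,1]$ and
$$\hat f(z)=\mathbf 1_{\mathcal G}(z)\,x(z)^\top\Sigma^{-1}\frac1n\sum_{i=1}^n\kappa(z_i)x(z_i)y_i .$$

5. *Elimination.* Let $\mathcal C_{j+1}$ consist of those $\theta\in\mathcal C'$ whose score $\nu_\theta[\hat f-g]$ is within $3\epsilon_n$ of the largest score.

The algorithm stops after $K$ episodes, so $n\le K$ in every phase. If any of the sets above is empty, it plays arbitrarily.

**The Two Designs.** Each mode has an effective dimension $\rho$.

- In Mode 1, take $\rho=d$ and $\lambda=1/(B^2n)$. Choose $p$ and $\kappa$ so that $\kappa=\min\{1,1/(\eta\sigma^2)\}$ and $\nu_\theta[\kappa\sigma^2]\le d$ for all $\theta\in\mathcal C'$. Lemma 5 shows that this is possible.
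- In Mode 2, take $\rho=\delta\sqrt{CK}$ and $\lambda=d/\rho$. Let $\mathcal Z'$ be the set of points charged both by $u$ and by some $\nu_\theta$ with $\theta\in\mathcal C'$. Choose $p$ to maximize $\sum_{z\in\mathcal Z'}u(z)\log p(z)$, and choose $\kappa$ so that $\kappa p=\min\{p,u\}$.

## 4. Regret Upper Bound and Characterization of Offline Data Informativeness

### 4.1. Regret Upper Bound

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $K\ge d^8$. Then the algorithm of Section 3 satisfies*
$$\mathsf{Regret}(K)\lesssim H^{7/2}\iota^2\sqrt{d_*K}.$$

The proof is in Appendix A.1. Since $d_*\le d^2$, the dependence on $d$ and $K$ is never worse than in purely online learning.

### 4.2. When is Offline Data Informative

Together with Theorem 2 below, this identifies the minimax regret. Suppose that $2\le C\le d$ and that $M$ is large enough for its terms in (1) to be negligible. Up to horizon and logarithmic factors, the regimes are as follows.

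| Kernel shift $\delta$ | Minimax regret |
|---|---|
| $\delta\le\sqrt{C/K}$ | $\delta K$ |
| $\sqrt{C/K}\le\delta\le d/\sqrt{CK}$ | $C^{1/4}\delta^{1/2}K^{3/4}$ |
| $d/\sqrt{CK}\le\delta\le1/d$ | $\sqrt{dK}$ |
| $1/d\le\delta\le1$ | $d\sqrt{\delta K}$ |
| $\delta\ge1$ | $d\sqrt K$ |

In the first row, the learner should trust the offline transitions. In the second, it should correct them online, and about $\delta\sqrt{CK}$ directions need correcting. In the third, the offline transitions no longer help, but the logged actions still save a factor $\sqrt d$. That saving fades only when the shift sends the optimal policy to unlogged states with probability above $1/d$.

Zhang and Sinclair (2026, Definition 3) call the data *informative with respect to $\epsilon$* if the regret is $\tilde O(K^{1/2-\epsilon})$ for fixed $d,H,B$.

**Corollary 1.** *Fix $d\ge5$, $H\ge3$, $B\ge2$ and $\epsilon\in(0,1/2]$, and let $M$ and $C$ be at most polynomial in $K$. The minimax regret is $\tilde O(K^{1/2-\epsilon})$ if and only if*
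$$M=\tilde\Omega(CK^{1+2\epsilon})\qquad\text{and}\qquad\Delta=\tilde O(K^{-1/2-\epsilon}).$$

The admissible shift does not depend on $C$. In the sufficient condition of Zhang and Sinclair, by contrast, it is proportional to the eigenvalue coverage.

## 5. Regret Lower Bound

**Theorem 2.** *Let $d\ge5$, $H\ge3$, $B\ge2$, $C\ge2$, $M\ge2$, $\Delta\ge0$ and $K\ge d^3$. For every algorithm, there is an instance satisfying Assumptions 1 and 2 on which*
$$\mathsf{Regret}(K)\gtrsim H\sqrt{d_*K}.$$

The proof, in Appendix A.3, uses four families of instances:

1. A hard decision is so rare that its optimal action is never logged.
2. A hard decision becomes reachable only through the shift.
3. The logs leave two plausible actions in each of about $d$ states, and are too short to compare them.
4. The shift breaks a tie among up to $C$ logged actions in each of several states.

In the last three families, the bound holds even if the behavior policy is known.

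## 6. Conclusions

When the offline data cover the online-optimal policy, the quantity $d_*$ in (1) determines how much they can reduce the regret. Our two bounds differ by a factor $H^{5/2}\iota^2$, and we have not optimized the requirement $K\ge d^8$. The algorithm enumerates a net, so it is not computationally efficient, and it takes $C$ and $\Delta$ as inputs. We do not treat the near-expert range $1\le C<2$, or behavior policies that adapt across episodes.

## Appendix A. Proofs

Lemmas 7–9 are standard and are proved in Appendix B.

### A.1. Proofs in Section 4.1

**Reduction to the Net.** Replace $\theta^*$ and $\theta^{\rm off}$ by their nearest points in $\mathcal N$, keeping the algorithm, $\pi^*$ and $\pi^{\rm off}$ fixed. Every trajectory law moves by at most $\zeta/H$ in $\ell_1$, and every value by at most $\zeta/2$. The regret therefore changes by at most $K\zeta+K(K+M)\zeta\le3/M$. This is negligible because $d_*\ge1/M$.

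We may thus assume that $\theta^*,\theta^{\rm off}\in\mathcal N$, that $\|\theta^*-\theta^{\rm off}\|_2\le\Delta'$, and that $\pi^*$ is $\zeta$-optimal. Since $(1+C)\zeta\le C/M$, Assumptions 1 and 2 give
$$\big\|(\nu^{\pi^*}_{\theta^{\rm off}}-C\mu)_+\big\|_1\le\frac CM,\qquad\big\|(\nu^{\pi^*}_{\theta^*}-C\mu)_+\big\|_1\le\frac CM+H\delta.\tag{4}$$

**Lemma 1 (Envelope).** *With probability at least $1-4\zeta$, we have $\theta^{\rm off}\in\mathcal N^{\rm off}$, $\mu\in\mathcal U$ and $\theta^*\in\mathcal C_1$.*

*Proof.* By Lemma 9, with probability at least $1-2\zeta$, we have $\theta^{\rm off}\in\mathcal N^{\rm off}$ and $\mu[\mathrm{hel}^2_{\theta,\theta^{\rm off}}]\le3D/M'$ for all $\theta\in\mathcal N^{\rm off}$. The triangle inequality and $M'\ge M/3$ then give $\mu\in\mathcal U$. Condition on such a first half of the data. It remains to show that $\ell_{\theta^*}(u)\le L$.

First, let $b$ maximize $G_\theta(u_m,\cdot)$, and put $\beta=u_m[e^b-1]$. For $t>0$, replacing $b$ by $(b-t)_+$ lowers $\min_\nu\nu[b]$ by at most $t$. It lowers $u_m[e^b-1]$ by at least $(1-e^{-t})\beta$. Optimality gives $4C(1-e^{-t})\beta\le t$, and letting $t\to0$ yields $\beta\le1/(4C)$. By induction, all weights are positive and each $b_{m,\theta}$ maximizes $G_\theta(u_m,\cdot)$.

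Next, let $W_m=\sum_\theta w_m(\theta)$. By the saddle point property, $u_m$ maximizes the map $v\mapsto\sum_\theta w_m(\theta)v[e^{b_{m,\theta}}-1]$ over $\mathcal U$, which contains $\mu$. Hence
$$\mathbb E[W_{m+1}\mid z_1,\dots,z_{m-1}]=W_m+\sum_\theta w_m(\theta)\,(\mu-u_m)[e^{b_{m,\theta}}-1]\le W_m.$$
So $w_{M'+1}(\theta^*)\le|\mathcal N|/\zeta\le e^D$ with probability at least $1-\zeta$.

Write $b_m=b_{m,\theta^*}$ and $\beta_m=u_m[e^{b_m}-1]$. For $t\ge0$ we have $\log(e^t-\beta_m)\ge t-2\beta_m$, so $\sum_mb_m(z_m)\le D+2\sum_m\beta_m$. Lemma 8, applied to $b_m(z_m)/D$, shows that outside a further event of probability $\zeta$,
$$\sum_m\big(\mu[b_m]-4\beta_m\big)\le2D\log(e/\zeta).$$
Finally, $\nu^{\pi^*}_{\theta^*}\in\mathcal O_{\theta^*}$ and (4) give
$$\ell_{\theta^*}(u_m)\le\nu^{\pi^*}_{\theta^*}[b_m]-4C\beta_m\le C\big(\mu[b_m]-4\beta_m\big)+D\Big(\frac CM+H\delta\Big).$$
Average over $m$, and use the convexity of $\ell_{\theta^*}$ and the bound $\ell_{\theta^*}\le D$. ∎

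We use (3) through two consequences. For all $\theta\in\mathcal C_1$ and $b:\mathcal Z\to[0,D]$,
$$\|(\nu_\theta-8Cu)_+\|_1\le L,\qquad\nu_\theta[b]\le L+1+\log\big(4C\,u[e^b]\big).\tag{5}$$
For the first, apply (3) to the indicator of $\{\nu_\theta>8Cu\}$. For the second, apply it to $(b-t)_+$ with $t=\log(4C\,u[e^b])$.

Now fix a phase with $\theta^*\in\mathcal C_j$, and condition on everything that precedes it.

**Lemma 2 (Coarse step).** *With probability at least $1-3\zeta$, we have $\theta^*\in\mathcal C'$ and*
$$\mathrm{Hel}(\mathbb P^{\pi_\theta}_{\theta'},\mathbb P^{\pi_\theta}_{\theta''})\le\eta\quad\text{for all }\theta,\theta',\theta''\in\mathcal C'.\tag{6}$$

*Proof.* Let $\omega_i=\max_{\theta',\theta''\in\mathcal N_i}\mathrm{hel}^2_{\theta',\theta''}$, a function with values in $[0,2]$. Work on the events of Lemma 9 and of Lemma 8 for $\omega_i(z_i)/2$. Let $\pi_i$ be the policy played in episode $i$.

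The distance maximized in the coarse step is nonincreasing in $i$. By the triangle inequality through $\theta^*$ and Lemma 7(b), its square in episode $i$ is at most $4H^2\nu^{\pi_i}_{\theta^*}[\omega_i]$. The square of the left side of (6) is therefore at most
$$\frac{4H^2}n\sum_i\nu^{\pi_i}_{\theta^*}[\omega_i]\le\frac{8H^2}n\Big(\sum_i\omega_i(z_i)+2\log\frac1\zeta\Big).$$
It suffices to prove that $\sum_i\omega_i(z_i)\lesssim d^2\iota^2$.

Write $\varphi_i(s')=\phi(s'\mid z_i)$, and omit the states $s'$ at which this vector vanishes. Let $\overline P_i(s')$ and $\underline P_i(s')$ be the largest and smallest values of $P_\theta(s'\mid z_i)$ over $\mathcal N_i$. Define
$$q_i=\overline P_i+\frac{\|\varphi_i\|_1}n,\qquad A_i=\sum_{s'}\frac{\varphi_i(s')\varphi_i(s')^\top}{q_i(s')},\qquad\Lambda_i=B^{-2}I+\sum_{k<i}A_k.$$
Then $\operatorname{tr}A_i\le nd$. For $\theta\in\mathcal N_i$ and $k<i$, both $\theta$ and $\theta^*$ lie in $\mathcal N_k$, so $\|\theta-\theta^*\|^2_{A_k}\le4\,\mathrm{hel}^2_{\theta,\theta^*}(z_k)$. Lemma 9 gives $\|\theta-\theta^*\|^2_{\Lambda_i}\le4+12D\le16D$. Consequently, at every $s'$,
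$$(\overline P_i-\underline P_i)^2\le64D\,\|\varphi_i\|^2_{\Lambda_i^{-1}}.$$
Distinguishing whether $\overline P_i\ge\|\varphi_i\|_1/n$ or not, we obtain
$$\omega_i(z_i)\le\sum_{s'}\Big(\sqrt{\overline P_i}-\sqrt{\underline P_i}\Big)^2\le\sum_{s'}\Big(\frac{2(\overline P_i-\underline P_i)^2}{q_i}+\frac{\|\varphi_i\|_1}n\Big)\le128D\operatorname{tr}(\Lambda_i^{-1}A_i)+\frac dn.$$
We also have $\omega_i\le2$ and $\min\{1,\operatorname{tr}(\Lambda_i^{-1}A_i)\}\le2\log(\det\Lambda_{i+1}/\det\Lambda_i)$. Summing gives
$$\sum_i\omega_i(z_i)\le256Dd\log(1+B^2n^2)+d\lesssim d^2\iota^2.\qquad∎$$

Condition on a coarse step for which the conclusion of Lemma 2 holds. For $\theta,\theta'\in\mathcal C'$, (6) gives
$$V^*_{\theta'}\le V^{\pi_{\theta'}}_{\theta}+H\eta+\zeta\le V^{\pi_\theta}_\theta+H\eta+2\zeta\le V^{\pi_\theta}_{\theta'}+4H\eta.\tag{7}$$
In Lemmas 3–5, assume that $\eta\le1/d$. Put $f(z)=\langle\theta^*-\bar\theta,x(z)\rangle$, which is the mean of $y_i$ given $z_i=z$. Write $\nu^*_\theta=\nu^{\pi_\theta}_{\theta^*}$. By Lemma 7(a),
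$$|\langle\theta-\theta',x\rangle|\le\mathrm{hel}_{\theta,\theta'}\quad\text{for all }\theta,\theta'\in\Theta.\tag{8}$$

The next lemma reduces policy evaluation to estimating $f$ under the known measures $\nu_\theta$.

**Lemma 3 (Linearization).** *For all $\theta\in\mathcal C'$, we have $\nu^*_\theta[f^2]\le4\eta^2$, $\nu_\theta[f^2]\le16\eta^2$ and*
$$\big|V^{\pi_\theta}_{\theta^*}-V^*_{\bar\theta}-H^2\nu_\theta[f-g]\big|\lesssim H^2\eta^{3/2}.$$

*Proof.* By (8), $|f|\le\mathrm{hel}_{\theta^*,\bar\theta}\le\mathrm{hel}_{\theta,\theta^*}+\mathrm{hel}_{\theta,\bar\theta}$. The two moment bounds follow from Lemma 7(c) and (6).

Telescoping $\bar V$ along a trajectory gives
$$V^{\pi_\theta}_{\theta^*}-V^*_{\bar\theta}=H^2\nu^*_\theta[f-g],\qquad V^*_{\bar\theta}-V^{\pi_\theta}_{\bar\theta}=H^2\nu^{\pi_\theta}_{\bar\theta}[g].$$
By (7), $\nu^{\pi_\theta}_{\bar\theta}[g]\le4\eta$. By (6), both $\nu_\theta[g]$ and $\nu^*_\theta[g]$ are then at most $5\eta$. Since $g^2\le g$, we get $(\nu_\theta+\nu^*_\theta)[(f-g)^2]\lesssim\eta$. Lemma 7(a) now bounds $|(\nu^*_\theta-\nu_\theta)[f-g]|$ by a constant times $\eta^{3/2}$. ∎

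Let $\tilde f(z)=x(z)^\top\Sigma^{-1}p[\kappa xf]$ be the population ridge fit of $f$. In bounding the noise, a union bound over candidates would cost $\log|\mathcal N|$. The envelope replaces this cost by $L+\iota$.

**Lemma 4 (Fine step).** *Suppose that $\rho\le d$ and that the design satisfies*
$$\kappa\sigma\le\eta^{-1/2},\qquad\nu_\theta\big[\min\{\sigma^2,1/\eta\}\big]\le\rho\quad\text{for all }\theta\in\mathcal C'.\tag{9}$$
*Then with probability at least $1-2\zeta$, for all $\theta\in\mathcal C'$,*
$$\nu_\theta\big[|\hat f-f|\big]\lesssim\sqrt{\frac{\rho(L+\iota)}n}+\sqrt d\,\eta^{3/2}+\nu_\theta\big[\mathbf 1_{\mathcal G}|\tilde f-f|\big].$$

*Proof.* The samples are independent, and $z_i$ has law $p^*=\sum_\theta\xi(\theta)\nu^*_\theta$. By (6) and convexity, $\mathrm{Hel}(p,p^*)\le\eta$. Put
$$\tilde x=\Sigma^{-1/2}x,\qquad Y_i=\kappa(z_i)\tilde x(z_i)y_i,\qquad S=n^{-1/2}\sum_i(Y_i-\mathbb EY_i).$$
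On $\mathcal G$,
$$\hat f-f=n^{-1/2}\langle\tilde x,S\rangle+\big\langle\tilde x,(p^*-p)[\kappa\tilde xf]\big\rangle+(\tilde f-f).\tag{10}$$

By (9), $\nu_\theta(\mathcal G^c)\le\rho\eta$. By Cauchy–Schwarz and Lemma 3, the set $\mathcal G^c$ contributes at most $4\sqrt\rho\,\eta^{3/2}$.

By (9) and Lemmas 7(a) and 3,
$$\|(p^*-p)[\kappa\tilde xf]\|_2\le\eta^{-1/2}\cdot\eta\sqrt{40\eta^2}\le7\eta^{3/2}.$$
The middle term of (10) therefore contributes at most $7\sqrt\rho\,\eta^{3/2}$.

For the first term, fix a unit vector $v$. The function $\kappa^2\langle v,\tilde x\rangle^2$ lies in $[0,1/\eta]$ and has $p$-mean at most $1$, so its $p^*$-mean is at most $2$. Also $\|Y_i\|_2\le\eta^{-1/2}$, and $n\eta\ge4D$ when $c_1$ is large. Bernstein's inequality gives
$$\Pr(|\langle v,S\rangle|\ge t)\le2e^{-t^2/8}\quad\text{for }0\le t\le\sqrt{32D}.\tag{11}$$
A union bound over a $\frac12$-net of the sphere, of size at most $5^d$, shows that $\|S\|_2^2\le32D$ with probability at least $1-\zeta$.

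Define $b=\min\{D,\langle\tilde x,S\rangle^2/(32\sigma^2)\}$, with $b=0$ where $\sigma=0$. By (11), $\Pr(b(z)\ge t)\le2e^{-4t}$ for each $z$, so $\mathbb Ee^{b(z)}\le2$. Thus $u[e^b]\le2/\zeta$ with probability at least $1-\zeta$. On this event, (5) gives $\nu_\theta[b]\lesssim L+\iota$ for all $\theta$ at once. When $\|S\|_2^2\le32D$, the cap in $b$ is inactive, and
$$\nu_\theta\big[\mathbf 1_{\mathcal G}|\langle\tilde x,S\rangle|\big]\le\sqrt{\nu_\theta[\mathbf 1_{\mathcal G}\sigma^2]\cdot32\,\nu_\theta[b]}\lesssim\sqrt{\rho(L+\iota)}.\qquad∎$$

**Lemma 5 (Designs).** *In Modes 1 and 2, we have $d_*\ge1$, and the design exists and satisfies the hypotheses of Lemma 4. Moreover, for all $\theta\in\mathcal C'$,*
$$\sqrt{\frac{\rho(L+\iota)}n}+\nu_\theta\big[\mathbf 1_{\mathcal G}|\tilde f-f|\big]\lesssim H^{3/2}\iota^2\sqrt{\frac{d_*}n}.$$

*Proof.* **Mode 1.** Here $d_2\ge d$, and $K\ge d^4$ gives $d_1\le2d_2$. Hence $d_*\ge d$ and $\min\{d^2,d_1\}\le2d_*$. It follows that $d(L+\iota)\lesssim H\iota^2d_*$.

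For a matrix $\lambda I\preceq\Sigma\preceq(\lambda+d)I$, define $\sigma_\Sigma=\|x\|_{\Sigma^{-1}}$ and $\kappa_\Sigma=\min\{1,1/(\eta\sigma_\Sigma^2)\}$. Both are continuous in $\Sigma$. Apply Kakutani's theorem to
$$(\Sigma,p)\mapsto\{\lambda I+p[\kappa_\Sigma xx^\top]\}\times\operatorname*{argmax}_{p'}\,p'[\kappa_\Sigma\sigma^2_\Sigma],$$
where $p$ and $p'$ range over the mixtures of the $\nu_\theta$. At a fixed point,
$$\nu_\theta[\kappa\sigma^2]\le p[\kappa\sigma^2]=\operatorname{tr}(I-\lambda\Sigma^{-1})\le d.$$
Since $\kappa\sigma^2=\min\{\sigma^2,1/\eta\}$ and $\kappa\le1$, (9) holds. Finally,
$$|\tilde f-f|=\lambda|x^\top\Sigma^{-1}(\theta^*-\bar\theta)|\le2\sigma/\sqrt n,$$
so the second term in the lemma is at most $2\sqrt{d/n}$.

**Mode 2.** Here $d_*=d_2<\min\{d,d_3\}$. Hence $M>CK$, $\delta>\sqrt{C/K}$ and $2\le\rho\le d_*<d$. In particular $\Delta'\le2\Delta$ and $\delta\le d/\sqrt K$. We have $\sigma^2\le d/\lambda=\rho\le1/\eta$ everywhere, so (9) holds. Moreover $L\lesssim Hd^2\iota^2/\sqrt K$, and $K\ge d^8$ gives
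$$L\lesssim H\iota^2,\qquad L\eta^2\lesssim H^3\iota^4/n.\tag{12}$$
The first inequality bounds the first term in the lemma.

For the second term, split off $\nu'=\min\{\nu_\theta,8Cu\}$, which is supported on $\mathcal Z'$. First-order optimality of $p$ gives $\sum_{\mathcal Z'}u\nu_\theta/p\le1$. Therefore
$$\sum_{\mathcal Z'}\frac{\nu'^2}{\min\{p,u\}}\le\sum_{\mathcal Z'}\frac{8Cu\nu_\theta}p+\sum_{\mathcal Z'}8C\nu_\theta\le16C.\tag{13}$$
Since $\theta^*,\bar\theta\in\mathcal C_1$, we can write $\theta^*-\bar\theta=v_0+\theta'-\theta''$ with $\|v_0\|_2\le4\Delta$ and $\theta',\theta''\in\mathcal N^{\rm off}$. The coefficient vector of $\tilde f$ minimizes $p[\kappa(\langle v,x\rangle-f)^2]+\lambda\|v\|_2^2$. Compare it with $v_0$, and use (8), $\kappa p\le u$ and $u\in\mathcal U$:
$$p[\kappa(\tilde f-f)^2]\le u[\mathrm{hel}^2_{\theta',\theta''}]+16\lambda\Delta^2\le\frac{36D}M+\frac{16\delta^2}\rho.$$
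Note that $C\delta^2/\rho=\rho/K$. By Cauchy–Schwarz and (13),
$$\nu'\big[|\tilde f-f|\big]\lesssim\sqrt{\frac{CD}M+\frac\rho K}\lesssim\sqrt{\frac{\iota d_*}n}.$$

By (5), the remaining measure $\nu_\theta-\nu'$ has mass at most $L$. We have $\nu_\theta[f^2]\le16\eta^2$, and pointwise $|\tilde f|\le\sigma\sqrt{p[f^2]}\le4\sqrt\rho\,\eta$. Cauchy–Schwarz and (12) give
$$(\nu_\theta-\nu')\big[|\tilde f-f|\big]\le8\sqrt{L\rho}\,\eta\lesssim H^{3/2}\iota^2\sqrt{d_*/n}.\qquad∎$$

*Proof of Theorem 1.* The failure events above have total probability $O(\zeta\iota)$ and contribute $O(\iota/M)$ to the regret. Assume that none occurs.

Consider Mode 3 first. By (4) and $\mu\in\mathcal U$, every $\theta\in\mathcal N^{\rm off}$ satisfies $\nu^{\pi^*}_{\theta^{\rm off}}[\mathrm{hel}^2_{\theta^{\rm off},\theta}]\le38CD/M$. By Lemma 7, the policy $\hat\pi$ that is played satisfies
$$V^{\hat\pi}_{\theta^{\rm off}}\ge\min_{\theta\in\mathcal N^{\rm off}}V^{\pi^*}_\theta\ge V^{\pi^*}_{\theta^{\rm off}}-H^2\sqrt{38CD/M}.$$
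Passing from $\theta^{\rm off}$ to $\theta^*$ changes each value by at most $H^2(\delta+2\zeta)$. The regret is therefore $\lesssim H^2\sqrt{\iota d_3K}$.

Now consider Modes 1 and 2. We show by induction that $\theta^*\in\mathcal C_{j+1}$ and that $\pi_\theta$ is $6H^2\epsilon_n$-optimal for every $\theta\in\mathcal C_{j+1}$, where $n=2^{j-1}$.

If $\eta>1/d$, this follows from Lemma 2 and (7), because $\eta\le\sqrt d\,\eta^{3/2}$. Otherwise, Lemmas 3–5 and the choice of $c_2$ give
$$\big|H^{-2}(V^{\pi_\theta}_{\theta^*}-V^*_{\bar\theta})-\nu_\theta[\hat f-g]\big|\le\epsilon_n\quad\text{for all }\theta\in\mathcal C'.$$
The policy $\pi_{\theta^*}$ is $\zeta$-optimal and $\zeta\le\epsilon_n$. So $\theta^*$ survives the elimination, and every survivor's policy is $6H^2\epsilon_n$-optimal.

Phase $j+1$ has at most $4n$ episodes and plays only these policies. Summing over the powers of two $n\le K$ gives
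$$\mathsf{Regret}(K)\lesssim H+H^{7/2}\iota^2\big(\sqrt{d_*K}+d^2K^{1/4}\big).$$
Finally, $d^2K^{1/4}\le\sqrt K\le\sqrt{d_*K}$. ∎

### A.2. Proof in Section 4.2

*Proof of Corollary 1.* By Theorems 1 and 2, the stated regret is attainable exactly when $d_*=\tilde O(K^{-2\epsilon})$. Both $d^2$ and $d_1$ are at least $1$, and $d_2<d_3$ implies $d_2>C$. So $d_*<1$ forces $d_*=d_3$. The condition $d_3=\tilde O(K^{-2\epsilon})$ is the pair of conditions in the corollary. ∎

### A.3. Proofs in Section 5

**Step 1: A Common Template.** Let $k$ be the largest power of two with $2k+1\le d$. Then $k\ge\max\{2,d/4\}$.

The states are $s_1$, contexts $1,\dots,n$, and two absorbing states, *good* and *bad*. Only *good* has a reward, equal to $1$. From $s_1$, the process moves to a uniformly random context with probability $q$, and to *bad* otherwise. From context $i$, action $a$ leads to *good* with the *success probability*
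$$\tfrac12\big(1+\langle\vartheta,\psi(i,a)\rangle\big),\qquad\psi(i,a)\in[-1,1]^k,$$
and to *bad* otherwise.

This is a linear mixture MDP with parameter $(1,\vartheta,\frac{2q}k\mathbf 1_k)$, padded with zeros. Its features are as follows, and they vanish wherever they are not specified.

- The first feature is the kernel with $q=0$ and $\vartheta=0$.
- The next $k$ features equal $\frac12\psi_j(i,a)(\mathbf 1_{good}-\mathbf 1_{bad})$ at the contexts.
- The last $k$ features equal $\frac12(\mathrm{Unif}[n]-\mathbf 1_{bad})$ at $s_1$.

Each feature has $\ell_1$ norm at most $1$. In every family below $\|\vartheta\|_2\le1$, so the parameter has norm at most $2$.

Outside the contexts, $\pi^*$ and $\pi^{\rm off}$ play the same fixed action. Assumption 2 then holds if $\pi^{\rm off}$ plays the online-optimal action with probability at least $1/C$ in every context that is reachable offline.

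**Step 2: A Testing Bound.** We use the following form of Assouad's argument. Let $\vartheta=\sum_j\vartheta_j(\alpha_j)$, where the hidden labels $\alpha_j$ are independent and uniform on sets of size at least two. Each context has $m$ labels attached to it.

**Lemma 6.** *Suppose that the behavior policy does not depend on $\alpha$, and that the following hold for some $\varepsilon>0$.*

1. *An action guesses each label of its context, and each wrong guess costs at least $\varepsilon/2$ in success probability.*
2. *Deleting a summand $\vartheta_j(\alpha_j)$ changes success probabilities by at most $\varepsilon/2$. They lie in $[\frac14,\frac34]$ before and after the deletion.*
3. *After the deletion, the expected number of observed transitions that it affects, averaged over $\alpha_j$, is at most $1/(16\varepsilon^2)$.*

*Then the regret, averaged over $\alpha$, is at least $(H-2)\varepsilon Kqm/8$, where $q$ takes its online value.*

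*Proof.* Let $\mathbb P_\alpha$ be the law of all the data, and let $\mathbb Q$ be its law after summand $j$ is deleted. Then $\mathbb Q$ does not depend on $\alpha_j$. Each affected transition contributes at most $\frac{16}3(\varepsilon/2)^2$ to $\mathrm{KL}(\mathbb Q\|\mathbb P_\alpha)$, so the average of this divergence over $\alpha_j$ is at most $1/12$. By the inequalities of Pinsker and Jensen, the average total variation distance is below $1/4$. Any guess of $\alpha_j$ is therefore wrong with probability at least $1/4$.

Apply this to the action that the learner's policy assigns to each context in each episode. A context is reached with probability $q$, independently of that policy, and reaching *good* earns $H-2$. ∎

**Step 3: The Four Families.**

*Proof of Theorem 2.* We distinguish two cases.

**Case 1: $\max\{C/M,\delta\}\ge1/d$.** Put $q=\frac14\min\{1,\max\{C/M,\delta\}\}$. Then $d_*\le12d^2q$ and $q\ge1/(4d)$.

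Take a single context with the hypercube bandit of Lattimore and Szepesvári (2020, Chapter 24), to which we add a null action. The actions are $\{\pm1\}^k\cup\{0\}$, and
$$\psi(a)=a,\qquad\vartheta=\varepsilon\alpha,\qquad\alpha\in\{\pm1\}^k,\qquad\varepsilon=\frac1{4\sqrt{Kq}}.$$
Since $K\ge d^3$, we have $k\varepsilon\le1/2$. If the law of the offline data does not depend on $\alpha$, the data act as internal randomness of the learner. The context is visited $Kq$ times online in expectation, so Lemma 6 with $m=k$ gives regret at least
$$(H-2)k\sqrt{Kq}/32\gtrsim H\sqrt{d_*K}.$$
It remains to arrange this independence.

*Family 1 ($C/M\ge\delta$).* There is no shift. In the context, $\pi^{\rm off}$ plays $\alpha$ with probability $1/C$ and $0$ otherwise. This adapts the rare-state construction of Rajaraman et al. (2020). With probability at least $1-Mq/C\ge3/4$, no action other than $0$ is logged in the context. Neither this probability nor the conditional law of the data depends on $\alpha$. Conditioning on this event loses only a factor $3/4$.

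*Family 2 ($\delta>C/M$).* The offline environment has the same $\vartheta$ but entry probability $0$, and $\pi^{\rm off}$ always plays $0$. The context is unreachable offline, so the data do not depend on $\alpha$. The parameter shift is $2q/\sqrt k\le4q/\sqrt d\le\Delta$.

**Case 2: $\max\{C/M,\delta\}<1/d$.** Now $d_1\le3d$, so $d_*\le3(d'+d'')$, where
$$d'=d\min\{1,CK/M\},\qquad d''=\min\{d,\ \delta\sqrt{CK},\ \delta^2K\}.$$
It suffices to prove the bounds $H\sqrt{d'K}$ and $H\sqrt{d''K}$ separately. Both families have $m=1$, and $q=1$ offline and online.

*Family 3.* Take $k$ contexts, actions $\{-1,0,1\}$, $\psi(i,a)=a\mathbf e_i$ and $\vartheta=\varepsilon\alpha$ with $\alpha\in\{\pm1\}^k$. There is no shift. The behavior policy plays each of $\pm1$ with probability $1/C$, and $0$ otherwise.

Each label affects at most $(K+2M/C)/k$ transitions in expectation. Lemma 6 applies with $\varepsilon=\frac14\sqrt{k/(K+2M/C)}$ and gives regret $\gtrsim H\sqrt{d'K}$.

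*Family 4.* This adapts the instance of Abe and Long (1999). Assume $d''>0$, and set
$$k'=\max\{2,\lceil d''/4\rceil\},\qquad A=\min\{\lfloor C\rfloor,k'\},\qquad n=\lfloor k'/A\rfloor.$$
Then $2\le A\le C$ and $d''/8\le nA\le k$.

We claim that $nd''\le\delta^2K$. This is immediate if $n=1$. If $n\ge2$, then $A=\lfloor C\rfloor\ge C/2$ and $4\le k'\le d''/2$. Hence $n\le d''/C$, and $nd''\le(d'')^2/C\le\delta^2K$.

Take $n$ contexts and $A$ actions, and let the vectors $\psi(i,a)$ be distinct rows of a $k\times k$ Hadamard matrix. Offline, $\vartheta=0$ and $\pi^{\rm off}$ is uniform in each context. Online,
$$\vartheta=\frac\varepsilon k\sum_{i=1}^n\psi(i,\alpha_i),\qquad\alpha\in[A]^n,\qquad\varepsilon=\frac1{12}\sqrt{\frac{d''}K}.$$
By orthogonality, the success probability is $\frac12(1+\varepsilon\mathbf 1\{a=\alpha_i\})$. By the claim, the parameter shift is
$$\varepsilon\sqrt{n/k}\le\frac\delta{12\sqrt k}\le\Delta.$$
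Label $i$ affects only the online plays of action $\alpha_i$ in context $i$. After the deletion, their expected number, averaged over $\alpha_i$, is $K/(nA)\le1/(16\varepsilon^2)$. Lemma 6 gives regret $\gtrsim H\sqrt{d''K}$. ∎

## Appendix B. Useful Facts

**Lemma 7.** *The following hold for all distributions $p,q$, functions $g$, policies $\pi$ and $\theta,\theta'\in\Theta$.*

*(a) $\sum|p-q|\,|g|\le\mathrm{Hel}(p,q)\sqrt{2(p+q)[g^2]}$. If $0\le g\le1$, then $|(p-q)[g]|\le\mathrm{Hel}(p,q)$.*

*(b) $\mathrm{Hel}^2(\mathbb P^\pi_\theta,\mathbb P^\pi_{\theta'})\le H^2\nu^\pi_\theta[\mathrm{hel}^2_{\theta,\theta'}]$.*

*(c) $\nu^\pi_\theta[\mathrm{hel}^2_{\theta,\theta'}]\le4\,\mathrm{Hel}^2(\mathbb P^\pi_\theta,\mathbb P^\pi_{\theta'})$.*

*Proof.* For (a), write $|p-q|=|\sqrt p-\sqrt q|(\sqrt p+\sqrt q)$ and apply Cauchy–Schwarz. The second claim is the first one applied to $g-\frac12$.

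For (b), interpolate between the two laws by using $\theta$ for the first $h$ transitions and $\theta'$ afterwards. Consecutive laws are at squared distance $\mathbb E^\pi_\theta\,\mathrm{hel}^2_{\theta,\theta'}(h,s_h,a_h)$. The triangle inequality and Cauchy–Schwarz finish the proof.

For (c), the square root of the left side is $\mathrm{Hel}(\nu^\pi_\theta\otimes P_\theta,\ \nu^\pi_\theta\otimes P_{\theta'})$. Apply the triangle inequality through $\nu^\pi_{\theta'}\otimes P_{\theta'}$, and bound both terms by data processing. ∎

**Lemma 8.** *Let $X_1,\dots,X_n\in[0,1]$ be adapted, with conditional means $\bar X_i$. With probability at least $1-\zeta$,*
$$\sum_i\bar X_i\le2\sum_iX_i+2\log(1/\zeta).$$

*Proof.* Since $e^{-t}\le1-t/2$ on $[0,1]$, the process $\exp\sum_{k\le i}(\bar X_k/2-X_k)$ is a supermartingale. Apply Markov's inequality. ∎

**Lemma 9.** *In (2), suppose that the $z_i$ are chosen adaptively and that $s'_i\sim P_{\theta^\circ}(\cdot\mid z_i)$ for some $\theta^\circ\in\mathcal N_1$. With probability at least $1-2\zeta$, for all $i$, we have $\theta^\circ\in\mathcal N_{i+1}$ and*
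$$\sum_{k\le i}\mathrm{hel}^2_{\theta,\theta^\circ}(z_k)\le3D\quad\text{for all }\theta\in\mathcal N_{i+1}.$$
*If the samples are independent with $z_k\sim\mu$, the same holds with each summand replaced by $\mu[\mathrm{hel}^2_{\theta,\theta^\circ}]$.*

*Proof.* Let $R_i=\mathcal L_i(\theta)/\mathcal L_i(\theta^\circ)$, and let $T_i$ be the sum in question, in either version. Both $R_i$ and $\sqrt{R_i}\,e^{T_i/2}$ are nonnegative supermartingales that start at $1$. By Ville's inequality and a union bound over $\mathcal N$, all of them stay below $e^D$ with probability at least $1-2\zeta$. The first bound keeps $\theta^\circ$ in every $\mathcal N_i$. For $\theta\in\mathcal N_{i+1}$ we then have $R_i\ge e^{-D}$, and the second bound gives $T_i\le3D$. ∎
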